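# On the Lévy Processes for Which Adapted Esscher Importance Sampling Prices Log-Lipschitz Payoffs with Bounded Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much is lost by restricting importance sampling for a Lévy process to Esscher measure changes, when the parameter is reset from the observed path at fixed intervals. Assume that the process has a finite nonsingular covariance, and consider the path-dependent payoffs whose logarithm has a small enough Lipschitz constant in the uniform norm. We prove that the minimal relative variance is bounded, uniformly over these payoffs and over all maturities, if and only if the Lévy measure satisfies an expansion condition at infinity. In one dimension, the condition says that each tail eventually halves over a fixed distance. No density, Gaussian component or convexity is needed, and for bounded or Gaussian jumps any Lipschitz constant is allowed. The parameters solve a backward sequence of convex one-period problems, whose total computational cost we do not bound.

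*Keywords:* importance sampling; Esscher transform; bounded relative error; coupling; Lévy processes

## 1. Introduction

The Esscher transform is the standard measure change for importance sampling under Lévy models. Its likelihood ratio is explicit, and it keeps the variance gamma (VG) and normal inverse Gaussian (NIG) processes inside their parametric families. Kawai [1] located the variance-minimizing Esscher parameter by stochastic approximation, and Jiang et al. [2] did so by sample average approximation (SAA) with Newton iteration. As Remark 1 of [2] points out, the outcome is optimal only within the Esscher class. How far that class is from the zero-variance measure is left open.

With a deterministic parameter, the relative variance can be exponentially large (Glasserman and Wang [3]). For concave log-payoffs, time-dependent deterministic parameters are logarithmically efficient; see Glasserman et al. [4] and, for Lévy processes, Genin and Tankov [5]. Dupuis and Wang [6] dispensed with convexity for light-tailed sums by letting the parameter depend on the state. Logarithmic efficiency still allows a relative variance of size $e^{o(T)}$ at maturity $T$. Bounded relative error is known for special targets, such as smooth convex terminal sets (Blanchet et al. [7]) and regular small-noise diffusion problems (Vanden-Eijnden and Weare [8]).

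For Brownian motion, a continuously adapted drift can reach zero variance. With jumps this generally fails, because the zero-variance measure reweights every jump size separately, whereas an Esscher parameter has only $d$ components. An error is then made in every period.

In this paper, we determine exactly when these errors stay bounded in total. Let the process have a finite nonsingular covariance, and let the log-payoff be $L$-Lipschitz in the uniform norm. The deciding condition is that enlarging any distant set of jump sizes by a fixed radius at least doubles its Lévy measure.

* If the condition holds, then for all small $L$ some adapted Esscher parameter has relative second moment at most $e^{CL}$. The constant $C$ does not depend on the payoff or the maturity (Theorem 1).
* If it fails, then no uniform bound holds for any $L>0$, however often the parameter is reset (Theorem 2).

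The condition covers the usual financial models, and also lattice and singular jump laws. It can fail even when all exponential moments are finite. We know of no such characterization in the literature.

The dynamic programming formulation is that of [6]. Building a path coupling one period at a time, so as to trade entropy against distance, is an idea of Marton [9]. Lemma 2 is in the spirit of the entropy bounds for Lipschitz functions of Bobkov and Ledoux [10]. For diffusions, Conforti et al. [11] bounded the entropy lost by discretizing a drift, independently of the horizon. Gradient arguments of that kind do not apply to general jump laws, for which small changes of a path may be impossible. Our main tool is a coupling that makes arbitrarily many changes of fixed size and still keeps the two paths within a bounded distance.

Section 2 sets up the problem. Section 3 proves the two theorems, gives the algorithm and checks the condition for standard models. Section 4 concludes.

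## 2. Preliminaries

### 2.1. Lévy process models

Let $X$ be a $d$-dimensional Lévy process with Gaussian matrix $A$ and Lévy measure $\nu$. Throughout, $X_1$ has mean $b$ and a finite nonsingular covariance matrix $\Sigma$. Put $\kappa=(\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma))^{1/2}$, which equals $1$ when $d=1$. We write $|\cdot|$ for the Euclidean norm and $\|x\|=\sup_t|x_t|$ for the uniform norm of a path. The cumulant generating function, possibly infinite, is
$$\varphi(\lambda)=\langle\lambda,b\rangle+\tfrac12\langle\lambda,A\lambda\rangle+\int\big(e^{\langle\lambda,z\rangle}-1-\langle\lambda,z\rangle\big)\nu(dz).\tag{1}$$

For $B\subset\mathbb R^d$, let $B^{(c)}=\{z:\operatorname{dist}(z,B)<c\}$. The expansion condition is the following.

**(E)** *There are $c>0$ and $R>c+1$ such that $\nu(B^{(c)})\ge2\nu(B)$ for every Borel set $B\subset\{|z|>R\}$.*

The *expansion rate* $a(\nu)\in[0,\infty]$ is the supremum of those $a\ge0$ for which this holds, for some $c$ and $R$, with $e^{ac}$ in place of $2$. For such $a,c,R$, iteration gives
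$$\nu(B^{(kc)})\ge e^{akc}\nu(B)\qquad\text{for }B\subset\{|z|>R+kc\},\ k\ge1.\tag{2}$$
Thus (E) is equivalent to $a(\nu)>0$.

We use two standard facts. First, $\int_{|z|>1}e^{a|z|}\nu(dz)<\infty$ implies $\mathbb E\sup_{t\le\Delta}e^{a|X_t|}<\infty$ (Sato [12], Theorems 25.3 and 25.18). Taking $B=\{|z|>R+kc\}$ in (2), we obtain
$$\mathbb E\sup_{t\le\Delta}e^{a|X_t|}<\infty\qquad\text{for all }a<a(\nu),\ \Delta>0.\tag{3}$$
Second, the Mecke formula ([13], Theorem 4.1) states that for measurable $\Phi\ge0$,
$$\mathbb E\sum_{t\le\Delta:\,X_t\ne X_{t-}}\Phi(t,X_t-X_{t-},X)=\int_0^\Delta\!\!\int\mathbb E\,\Phi(t,z,X+z1_{[t,\Delta]})\,\nu(dz)\,dt.\tag{4}$$

### 2.2. Importance sampling and an adapted optimization problem

A payoff is a measurable function $F\ge0$ of a càdlàg path on $[0,T]$, with price $V=\mathbb E[F(X)]\in(0,\infty)$. It is *$L$-log-Lipschitz* if $F>0$ and
$$|\log F(x)-\log F(y)|\le L\|x-y\|.$$
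Averages, baskets, running maxima and running minima of the asset prices $e^{X^i_t}$ are $1$-log-Lipschitz. The class is closed under sums, maxima and minima. Calls and digitals are treated in Corollary 2.

An *adapted parameter* on a grid $0=t_0<\dots<t_M=T$ is a sequence $\lambda=(\lambda_1,\dots,\lambda_M)$, where $\lambda_j$ is a measurable function of the path up to $t_{j-1}$ and $\varphi(\lambda_j)<\infty$. It defines a measure $\mathbb P_\lambda$ by
$$\frac{d\mathbb P_\lambda}{d\mathbb P}=Z=\exp\sum_{j=1}^M\big\{\langle\lambda_j,X_{t_j}-X_{t_{j-1}}\rangle-(t_j-t_{j-1})\varphi(\lambda_j)\big\}.$$
Under $\mathbb P_\lambda$, the estimator $F/Z$ is unbiased. Its variance is $(\rho-1)V^2$, where
$$\rho(F,\lambda)=\mathbb E[F^2/Z]\,/\,V^2$$
is the *relative second moment*. The problem in [2] is to minimize $\rho$ when $M=1$.

**Remark 1.** Adaptation is indispensable. Let $X$ be symmetric and one-dimensional, with $\varphi(2L)<\infty$, and let $F=e^{L|X_T|}$. On deterministic sequences $\rho$ is convex and even, so it is minimized at $\lambda=0$. There it is at least $\frac14e^{T(\varphi(2L)-2\varphi(L))}$.

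## 3. Main Results

### 3.1. The adapted Esscher method

Until the end of the proof of Theorem 1, fix $\Delta>0$ and $L_0>0$ with $a(\nu)>20\kappa L_0$. The letter $C$ denotes positive constants depending only on the law of $X$, on $\Delta$ and on $L_0$.

Let $\mathcal S$ be the Skorokhod space of *segments*, that is, càdlàg paths on $[0,\Delta]$ starting at $0$. Let $\mu$ be the law of $X$ on $\mathcal S$, and let $\mu_\lambda=e^{\langle\lambda,x_\Delta\rangle-\Delta\varphi(\lambda)}\mu$. We write $H(p|q)$ for relative entropy and $\chi^2(p|q)=\int(dp/dq-1)^2dq$.

Let $\mu^0$ be $\mu$ conditioned on $\|x\|\le R_0$. Let $\sigma_0^2$ be the smallest eigenvalue of the covariance of $x_\Delta$ under $\mu^0$, and let $\sigma_1^2=\int\sup_t|x_t-tb|^2d\mu^0\ge\sigma_0^2$. By Doob's inequality, $\limsup_{R_0\to\infty}\sigma_1/\sigma_0\le2\kappa$. We can therefore fix $R_0$ so that $\mu^0\le2\mu$ and
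$$\Lambda:=2L_0\sigma_1/\sigma_0\quad\text{satisfies}\quad2L_0\le\Lambda<a(\nu)/5 .$$

The first lemma shows that a bounded change makes a large segment much more likely.

**Lemma 1.** *There are $r\ge R_0$, $c\ge2r$ and a Markov kernel $\Pi$ from $\{\|x\|>r\}$ to $\mathcal S$, carried by $\{\|x-y\|\le c\}$, such that, as measures in $y$,*
$$\int_{\|x\|>r}e^{5\Lambda\|x-y\|}\,\Pi(x,dy)\,\mu(dx)\le\tfrac14\mu(dy).\tag{5}$$

*Proof.* We first treat a single jump. Choose $a>5\Lambda$, $c_0$ and $R$ for which (2) holds with $c=c_0$. Partition $\mathbb R^d$ into cubes of diameter $1$. For an integer $k$, put $c_1=kc_0+2$ and $R_1=R+c_1$. Each cube is at distance less than $kc_0$ from at most $N_k=O(k^d)$ cubes.

Let $|z|>R_1$, and let $B$ be the cube containing $z$. If $\nu(B)>0$, then by (2) one of the cubes near $B$, say $B'$, has $\nu(B')\ge e^{akc_0}\nu(B)/N_k$. Let $\Gamma(z,\cdot)$ be $\nu$ conditioned on $B'$. If $\nu(B)=0$, let $\Gamma(z,\cdot)$ be the point mass at $z$. The kernel $\Gamma$ moves points by at most $c_1$. For a large enough $k$, which we now fix,
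$$\int_{|z|>R_1}\Gamma(z,dz')\,\nu(dz)\le N_k^2e^{-akc_0}\nu(dz')\le\tfrac18e^{-5\Lambda c_1}\nu(dz').\tag{6}$$

For a segment with $\|x\|>r$, let $\zeta=\inf\{t:|x_t|>r\}$. Put $r'=r+R_1+c_1$. We define $y\sim\Pi(x,\cdot)$ in two cases.

Suppose that $|x_\zeta|\le r'$. Draw an independent $\tilde x\sim\mu^0$, and let $y$ follow $\tilde x$ up to time $\zeta$ and the increments of $x$ afterwards. Then $\|x-y\|\le r'+R_0$. If $\tilde x$ had law $\mu$, the strong Markov property would give $y$ the law $\mu$, conditionally on $x$ up to $\zeta$. Since $\mu^0\le2\mu$, this case contributes at most $2e^{5\Lambda(r'+R_0)}\mu(\|x\|>r)\,\mu(dy)$ to (5). By (3), this is at most $\frac18\mu(dy)$ for large $r$.

Suppose that $|x_\zeta|>r'$. Then the jump $z$ at time $\zeta$ satisfies $|z|>R_1$. Replace it by $z'\sim\Gamma(z,\cdot)$ to obtain $y$. We have $\|x-y\|\le c_1$ and $|y_\zeta|>r$. By (4) and (6), the integral of any $f(y)\ge0$ over this case is at most
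$$\tfrac18e^{-5\Lambda c_1}\int_0^\Delta\!\!\int\mathbb E\Big[f(X+z'1_{[t,\Delta]});\ \sup_{s<t}|X_s|\le r<|X_t+z'|\Big]\nu(dz')\,dt .$$
A path $y$ has at most one time $t$ with $\sup_{s<t}|y_s|\le r<|y_t|$. By (4) again, the double integral is at most $\int f\,d\mu$. So this case also contributes at most $\frac18\mu(dy)$. Take $c=\max(2r,r'+R_0)$. $\square$

Put $O=\{\|x\|\le r\}$. Let $n_0$ be the sum of three measures on $\mathcal S^2$: the product $\mu|_O\otimes\mu|_O$, the measure $1_{\{x\notin O\}}\mu(dx)\Pi(x,dy)$, and the reflection of the latter under $(x,y)\mapsto(y,x)$. Then $n_0$ is symmetric and carried by $\{\|x-y\|\le c\}$. By (5), its marginals are at most $3\mu$. We use the notation
$$\partial f(x,y)=f(y)-f(x),\qquad\delta(x,y)=y_\Delta-x_\Delta .$$

The next lemma bounds the error of an Esscher transform over one period.

**Lemma 2.** *Let $v:\mathcal S\to\mathbb R$ be measurable and $2L_0$-Lipschitz, and let $|\lambda|\le\Lambda$. Let $q=g\mu$ be the probability measure with $g\propto e^{v(x)-\langle\lambda,x_\Delta\rangle}$, and put $n=\min(g(x),g(y))\,n_0$. Let $\theta$ minimize $\int(\partial v-\langle\theta,\delta\rangle)^2dn$, and put*
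$$h(x)=v(x)-\langle\theta,x_\Delta\rangle,\qquad\mathcal E=\int(\partial h)^2dn .$$

*(i) We have $\int\langle u,\delta\rangle^2dn\ge|u|^2/C$ for all $u\in\mathbb R^d$, and $|\partial h|\le C$ $n$-almost everywhere. Moreover, $\int\delta\,\partial h\,dn=0$ and $\int\partial v\,\partial h\,dn=\mathcal E$.*

*(ii) If $\lambda$ minimizes $\lambda'\mapsto H(q|\mu_{\lambda'})$ over $|\lambda'|\le\Lambda$, then $H(q|\mu_\lambda)\le C\mathcal E$.*

*Proof.* The function $\log g$ is $2\Lambda$-Lipschitz. By (3), $|\log g(x)|\le C+2\Lambda\|x\|$. Hence
$$n\ge C^{-1}\mu^0\otimes\mu^0,\qquad n\ge C^{-1}q|_O\otimes q|_O,\qquad q(O)\ge C^{-1}.\tag{7}$$
The first of these gives the first claim in (i). The normal equations for $\theta$ give the two identities. They also give $|\theta|\le C$, and so $|\partial h|\le C$.

For (ii), suppose first that $|\theta|>2\Lambda$. The standard deviation of $h$ under $\mu^0$ is then at least $|\theta|\sigma_0-2L_0\sigma_1\ge2L_0\sigma_1$. By (7), $\mathcal E\ge1/C$. The bound on $\log g$ gives $H(q|\mu_\lambda)\le C$, and the claim follows.

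Now suppose that $|\theta|\le2\Lambda$, so that $h$ is $3\Lambda$-Lipschitz. The point $\theta/2$ lies in the ball of radius $\Lambda$ and is the midpoint of $\lambda$ and $\theta-\lambda$. By convexity and the minimality of $\lambda$, we have $H(q|\mu_\lambda)\le H(q|\mu_{\theta-\lambda})$. Add a constant to $h$ so that $\int_Oh\,dq=0$, and put $\Psi(t)=\cosh t-1$. Since $q\propto e^h\mu_{\theta-\lambda}$,
$$H(q|\mu_{\theta-\lambda})=\int h\,dq+\log\int e^{-h}dq\le\int(h+e^{-h}-1)\,dq\le2\int\Psi(h)\,dq .$$
The last integral is finite by (3).

On $O$ we have $|h|\le C$. Hence (7) gives $\int_O\Psi(h)\,dq\le C\int_Oh^2dq\le C\mathcal E$.

Off $O$ we use the inequality $\Psi(s+t)\le2e^{|t|}\Psi(s)+2\Psi(t)$. It follows from $\Psi(t)=2\sinh^2(t/2)$ and $|\sinh(\alpha+\beta)|\le e^{|\beta|}|\sinh\alpha|+|\sinh\beta|$. For $\|x-y\|\le c$, it yields
$$\Psi(h(x))g(x)\le2e^{5\Lambda\|x-y\|}\Psi(h(y))g(y)+C(\partial h)^2\min(g(x),g(y)).$$
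Integrating against $1_{\{x\notin O\}}\mu(dx)\Pi(x,dy)$ and using (5),
$$\int_{\mathcal S\setminus O}\Psi(h)\,dq\le\tfrac12\int\Psi(h)\,dq+C\mathcal E .$$
Adding the two estimates gives $\int\Psi(h)\,dq\le C\mathcal E$. $\square$

We now define the parameter. Let $T=M\Delta$ and $t_j=j\Delta$, and let $F$ be $L$-log-Lipschitz with $L\le L_0$. A *history* $\mathbf x$ is a path up to a grid date, and $\mathbf x\oplus x$ is its continuation by the increments of the segment $x$. Starting from $v_M=2\log F$, set
$$f_j(\lambda;\mathbf x)=\Delta\varphi(\lambda)+\log\int e^{v_j(\mathbf x\oplus x)-\langle\lambda,x_\Delta\rangle}\mu(dx),\qquad v_{j-1}(\mathbf x)=\min_{|\lambda|\le\Lambda}f_j(\lambda;\mathbf x).\tag{8}$$
Continuing two histories by the same segment preserves their uniform distance. By induction, every $v_j$ is finite and $2L$-Lipschitz. Since $\varphi$ is strongly convex on the ball, the minimizer $\lambda_j(\mathbf x)$ is unique and measurable.

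Apply Lemma 2 to $v=v_j(\mathbf x\oplus\cdot)$ and $\lambda=\lambda_j(\mathbf x)$, and call the resulting objects $q_j,n_j,h_j,\mathcal E_j$. They depend measurably on the history. Let $\mathbb Q$ be the law of the path whose $j$th segment has conditional law $q_j$.

For a law $p$ on $\mathcal S$ with $\int\|x\|\,dp<\infty$, put $\bar p=\int x_\Delta\,dp$ and define its cost by
$$\mathcal C(p)=H(p|\mu)+I(\bar p),\qquad I(u)=\max_{|\lambda|\le\Lambda}\{\langle\lambda,u\rangle-\Delta\varphi(\lambda)\}.$$

**Lemma 3.** *(i) The parameter defined by (8) satisfies $\log\rho(F,\lambda)\le C\,\mathbb E_{\mathbb Q}\sum_j\mathcal E_j$.*

*(ii) For every history and every such $p$, we have $v_{j-1}(\mathbf x)\ge\int v_j(\mathbf x\oplus\cdot)\,dp-\mathcal C(p)$, with equality for $p=q_j$.*

*(iii) If $dp/dq_j$ is bounded, then $\mathcal C(p)\le\mathcal C(q_j)+\int v_j(\mathbf x\oplus\cdot)\,d(p-q_j)+C\chi^2(p|q_j)$.*

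*Proof.* The convex functions $f_j$ and $\lambda'\mapsto H(q_j|\mu_{\lambda'})$ have the same gradient at $\lambda_j$, namely $\Delta\nabla\varphi(\lambda_j)-\bar q_j$. Thus $\lambda_j$ minimizes both over the ball, and it attains the maximum defining $I(\bar q_j)$.

(i) Put $Y=F/Z$. Multiplying the densities of the $q_j$ gives $d\mathbb Q/d\mathbb P_\lambda=Y^2e^{-v_0}$. Therefore $\mathbb E[F^2/Z]=e^{v_0}$ and $H(\mathbb Q|\mathbb P_\lambda)=2\mathbb E_{\mathbb Q}\log Y-v_0$. By Jensen's inequality,
$$\log V=v_0+\log\mathbb E_{\mathbb Q}[1/Y]\ge v_0-\mathbb E_{\mathbb Q}\log Y.$$
Hence $\log\rho\le H(\mathbb Q|\mathbb P_\lambda)=\mathbb E_{\mathbb Q}\sum_jH(q_j|\mu_{\lambda_j})$, and Lemma 2(ii) applies.

(ii) From the density of $q_j$,
$$\mathcal C(p)=\int v_j(\mathbf x\oplus\cdot)\,dp-v_{j-1}(\mathbf x)+H(p|q_j)+\big[I(\bar p)-\langle\lambda_j,\bar p\rangle+\Delta\varphi(\lambda_j)\big].$$
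The last two terms are nonnegative, and both vanish at $p=q_j$.

(iii) In the same identity, $H(p|q_j)\le\chi^2(p|q_j)$. By the strong convexity of $\varphi$, the bracket is at most $C|\bar p-\bar q_j|^2$. By the Cauchy–Schwarz inequality, $|\bar p-\bar q_j|^2\le C\chi^2(p|q_j)$. $\square$

We also need a way to perturb a segment. Write $n_j=q_j(dx)N_j(x,dy)$, where $N_j(x,\mathcal S)\le3$. Let $\phi$ be antisymmetric on $\mathcal S^2$, with $|\phi|\le1/6$ on $\{\|x-y\|\le c\}$. The *$\phi$-move* sends $x$ to $dy$ with probability $2\phi_+(x,y)N_j(x,dy)$, and otherwise leaves $x$ in place. The probability of moving is at most
$$\pi_\phi(x)=2\int|\phi(x,y)|N_j(x,dy).$$
If $x\sim q_j$, the symmetry of $n_j$ shows that the outcome has a law $p$ with $dp/dq_j(x)=1-2\int\phi(x,y)N_j(x,dy)$. Consequently,
$$\int f\,d(p-q_j)=\int\phi\,\partial f\,dn_j,\qquad\chi^2(p|q_j)\le\int\pi_\phi^2\,dq_j\le12\int\phi^2dn_j.\tag{9}$$

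**Theorem 1.** *Let $\Delta>0$, and suppose that $a(\nu)>20\kappa L_0>0$. There is a constant $C$, depending only on the law of $X$, on $\Delta$ and on $L_0$, with the following property. For every maturity $T=M\Delta$, every $L\le L_0$ and every $L$-log-Lipschitz payoff $F$, the adapted parameter defined by (8) satisfies*
$$\rho(F,\lambda)\le e^{CL}.$$

*Proof.* Let $\mathcal D$ be the supremum, over all $k$ and all histories up to $k\Delta$, of the conditional $\mathbb Q$-expectation of $\sum_{j>k}\mathcal E_j$. It is finite, since $\mathcal E_j\le C$. By Lemma 3(i), it suffices to prove that $\mathcal D\le CL$.

The idea is as follows. The move with $\phi=-\varepsilon\,\partial h_j$ lowers the cost of period $j$ by about $\varepsilon\mathcal E_j$. By Lemma 3(ii), the total saving cannot exceed the resulting change in $2\log F$. We must therefore keep the accumulated displacement bounded without changing the first-order saving. To do so, we add inward moves and balance them over the conditional law of the displacement given the original path.

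*Step 1: the coupling.* Fix $k<M$ and a history up to $k\Delta$. We construct two continuations $X$ and $X'$, where $X$ follows $\mathbb Q$. In this proof, $\mathbb P$ and $\mathbb E$ refer to their joint law. Let $\mathcal F_j$ be generated by $X$ up to $j\Delta$, and let $\mathcal G_j$ be generated by both paths up to $j\Delta$.

Positive constants $m_*$, $\gamma$ and $\varepsilon$ will be chosen below, in that order. Put $K=\sqrt{2(m_*+1)}$ and
$$U_j=X'_{j\Delta}-X_{j\Delta},\quad u_j=\mathbb E[U_j\mid\mathcal F_j],\quad m_j=\mathbb E[|U_j|^2\mid\mathcal F_j],\quad s_j=(m_j-m_*)_+ .$$
All four vanish at $j=k$. Let $\tau$ be the first $j\ge k$ at which $|u_j|>1$, $s_j>1$ or $j=M$. It is an $(\mathcal F_j)$-stopping time.

For $U\in\mathbb R^d$, define the antisymmetric function
$$\psi_U=-\langle U,\delta\rangle\,1\{|\langle U,\delta\rangle|\ge c^2\}.$$
On $\{k<j\le\tau\}$, put
$$\bar\psi_j=\mathbb E[\psi_{U_{j-1}}\mid\mathcal F_{j-1}],\qquad w_j=\frac{1\{|U_{j-1}|\le K\}}{\mathbb P(|U_{j-1}|\le K\mid\mathcal F_{j-1})},$$
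$$\phi_j=\gamma s_{j-1}\psi_{U_{j-1}}-w_j\big(\varepsilon\,\partial h_j+\gamma s_{j-1}\bar\psi_j\big).$$
For $j>\tau$, put $\phi_j=0$. Given $\mathcal G_{j-1}$, draw the $j$th segment of $X$ from $q_j$, and apply the $\phi_j$-move to obtain the $j$th segment of $X'$. Since $q_j$ is $\mathcal F_{j-1}$-measurable, the new segment of $X$ is conditionally independent of $\mathcal G_{j-1}$ given $\mathcal F_{j-1}$.

We record some properties on $\{j\le\tau\}$. Markov's inequality gives $w_j\le2$. Since $|\psi_U+\langle U,\delta\rangle|\le c^2$ and $|u_{j-1}|\le1$, we have $|\bar\psi_j|\le c+c^2$ on $\{\|x-y\|\le c\}$. Since $\mathbb E[w_j\mid\mathcal F_{j-1}]=1$,
$$\mathbb E[\phi_j\mid\mathcal F_{j-1}]=-\varepsilon\,\partial h_j.\tag{10}$$

If $|U_{j-1}|>K$, then $w_j=0$, and a move can occur only where $\langle U_{j-1},\delta\rangle\le-c^2$. As $|\delta|\le c$, such a move decreases $|U|$. By induction,
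$$|U_j|\le K+c\ \text{ for all }j,\qquad\|X-X'\|\le K+2c.\tag{11}$$
The same induction shows that $|\phi_j|\le1/6$ when $\gamma$ and $\varepsilon$ are small in terms of $m_*$. The construction is thus well defined.

*Step 2: the inward moves are cheap.* Work on $\{j\le\tau\}$, and write $U,m,s$ for $U_{j-1},m_{j-1},s_{j-1}$. By (9) and the definition of a move,
$$\mathbb E\big[|U_j|^2-|U|^2\mid\mathcal G_{j-1}\big]\le2\int\phi_j\langle U,\delta\rangle\,dn_j+c^2\int|\phi_j|\,dn_j .$$
Consider the first integral. By Lemma 2(i), $\int\psi_U\langle U,\delta\rangle\,dn_j\le-|U|^2/C+3c^4$, and the term in $\partial h_j$ vanishes. The term in $\bar\psi_j$ is at most $C\gamma s|U|$. The second integral is at most $C\gamma s(1+|U|)+C\varepsilon\sqrt{\mathcal E_j}$. Hence
$$\mathbb E[m_j-m\mid\mathcal F_{j-1}]\le\gamma s\big\{-m/C_1+C_1(1+\sqrt m)\big\}+C_1\varepsilon\sqrt{\mathcal E_j},$$
where $C_1$ does not depend on $m_*$, $\gamma$ or $\varepsilon$. Fix $m_*$ so that the expression in braces is at most $-1$ whenever $m\ge m_*$. Since $s=0$ otherwise,
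$$\mathbb E[m_j-m\mid\mathcal F_{j-1}]\le-\gamma s+C_1\varepsilon\sqrt{\mathcal E_j}.\tag{12}$$

By the conditional independence noted in Step 1,
$$u_j-u_{j-1}=\mathbb E[U_j-U\mid\mathcal F_j],\qquad m_j-m=\mathbb E[|U_j|^2-|U|^2\mid\mathcal F_j].$$
By (11), both are bounded in absolute value by a constant times the $\mathcal F_j$-conditional probability of a move. Jensen's inequality and (9) then give
$$\mathbb E\big[|u_j-u_{j-1}|^2+(m_j-m)^2\mid\mathcal F_{j-1}\big]\le C\,\mathbb E\Big[\int\phi_j^2dn_j\,\Big|\,\mathcal F_{j-1}\Big]\le C_2(\gamma^2s^2+\varepsilon^2\mathcal E_j),\tag{13}$$
where $C_2$ does not depend on $\gamma$ or $\varepsilon$.

Fix $\gamma\le1/(2C_2)$, small enough for Step 1. We have $s_j^2\le s^2+2s(m_j-m)+(m_j-m)^2$ and $2C_1s\varepsilon\sqrt{\mathcal E_j}\le\gamma s^2/2+2C_1^2\varepsilon^2\mathcal E_j/\gamma$. With (12) and (13), these give
$$\mathbb E[s_j^2\mid\mathcal F_{j-1}]\le(1-\gamma)s^2+C\varepsilon^2\mathcal E_j .$$
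Let $W=\mathbb E\sum_{k<j\le\tau}\mathcal E_j$. Summing up to $\tau$,
$$\mathbb Es_\tau^2+\gamma\,\mathbb E\sum_{k<j\le\tau}s_{j-1}^2\le C\varepsilon^2W .$$

By (10) and $\int\delta\,\partial h_j\,dn_j=0$, the process $(u_j)$ is an $(\mathcal F_j)$-martingale. So (13) gives $\mathbb E|u_\tau|^2\le C\varepsilon^2W$. On $\{\tau<M\}$ we have $|u_\tau|^2+s_\tau^2>1$. Altogether,
$$\mathbb P(\tau<M)\le C\varepsilon^2W,\qquad\mathbb E\sum_{j>k}\int\phi_j^2dn_j\le C\varepsilon^2W.\tag{14}$$

*Step 3: comparison of costs.* Let $p_j$ be the conditional law of the $j$th segment of $X'$ given $\mathcal G_{j-1}$. Apply Lemma 3(ii) along $X'$, and its equality case along $X$. Since both paths start from the same history,
$$2\,\mathbb E\log F(X')-\mathbb E\sum_{j>k}\mathcal C(p_j)\le v_k=2\,\mathbb E\log F(X)-\mathbb E\sum_{j>k}\mathcal C(q_j).$$
By (11), it follows that
$$\mathbb E\sum_{j>k}\{\mathcal C(q_j)-\mathcal C(p_j)\}\le2L(K+2c).$$

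On the other hand, apply Lemma 3(iii) along the history of $X$. With $v=v_j(\mathbf x\oplus\cdot)$, it gives, by (9),
$$\mathcal C(q_j)-\mathcal C(p_j)\ge-\int\phi_j\,\partial v\,dn_j-C\int\phi_j^2dn_j .$$
Both $v$ and $n_j$ are $\mathcal F_{j-1}$-measurable. By (10) and Lemma 2(i), the first term on the right has $\mathcal F_{j-1}$-conditional expectation $\varepsilon\mathcal E_j1_{\{j\le\tau\}}$. Using (14), we get
$$\varepsilon W-C\varepsilon^2W\le2L(K+2c).$$
For all small $\varepsilon$ this gives $W\le CL/\varepsilon$, and then $\mathbb P(\tau<M)\le C\varepsilon L_0$ by (14). Fix $\varepsilon$ so small that the latter bound is at most $1/2$. Conditioning at $\tau$,
$$\mathbb E\sum_{j>k}\mathcal E_j\le W+\mathbb P(\tau<M)\,\mathcal D\le CL+\mathcal D/2 .$$
Taking the supremum over $k$ and the history yields $\mathcal D\le2CL$. $\square$

**Remark 2.** (i) If $a(\nu)=\infty$, every $L_0$ is allowed. (ii) The relative variance tends to $0$ with $L$, uniformly in $T$. (iii) Let $\Phi$ be a measurable $L_0$-Lipschitz functional of paths on $[0,1]$. Then $\exp\{-T\Phi(X_{T\cdot}/T)\}$ is $L_0$-log-Lipschitz for every $T$. Theorem 1 therefore gives bounded relative error in the large deviations scaling, without convexity or smoothness of $\Phi$ and with any number of most likely paths.

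The next theorem is the converse.

**Theorem 2.** *Suppose that (E) fails. For all $L,\Delta,N>0$, there are a maturity $T\in\Delta\mathbb N$ and a bounded $L$-log-Lipschitz payoff $F$ such that $\rho(F,\lambda)\ge N$ for every adapted parameter on every grid.*

*Proof.* Fix $\ell>0$. For every $R>\ell+1$ there is a Borel set $B\subset\{|z|>R\}$ such that $p=\nu(B)$ and $p'=\nu(B^{(\ell)})$ satisfy $p'<\frac54p$. Otherwise we would have $a(\nu)>0$. Put $T=\Delta\lfloor L\ell/(2p\Delta)\rfloor$ and
$$F(x)=\exp\Big\{-\frac L2\sup_{0<t\le T}\big(\ell-\operatorname{dist}(x_t-x_{t-},B)\big)_+\Big\}.$$
A jump is a $2$-Lipschitz function of the path, so $F$ is $L$-log-Lipschitz. We have $F\le1$, and $F=e^{-L\ell/2}$ if some jump lies in $B$. Thus
$$V\le e^{-Tp}+e^{-L\ell/2}\le2e^{-Tp}.$$

Let $\Omega'$ be the event that no jump up to $T$ lies in $B^{(\ell)}$. It has probability $e^{-Tp'}$, and $F=1$ on it. Given $\Omega'$, the path on $[0,T]$ is a Lévy process with mean rate $b'=b-\int_{B^{(\ell)}}z\,\nu(dz)$. Applying Jensen's inequality one period at a time, on any grid,
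$$\mathbb E[1/Z\mid\Omega']\ge e^{-T\varphi^*(b')},\qquad\varphi^*(b')=\sup_\lambda\{\langle\lambda,b'\rangle-\varphi(\lambda)\}.$$

Since $\Sigma$ is nonsingular, truncating the integral in (1) shows that $\varphi(\lambda)-\langle\lambda,b\rangle$ is at least a positive multiple of $|\lambda|^2$ near $0$. By convexity, it is at least $c_2\min(|\lambda|^2,|\lambda|)$ everywhere, for some $c_2>0$. Hence $\varphi^*(b')\le|b'-b|^2/(4c_2)$ when $|b'-b|\le c_2$.

As $R\to\infty$, we have $p\to0$, $Tp\to L\ell/2$ and
$$|b'-b|^2\le p'\int_{|z|>R-\ell}|z|^2\nu(dz)=o(p).$$
Therefore, uniformly over grids and adapted parameters,
$$\log\rho(F,\lambda)\ge T\big(2p-p'-o(p)\big)-\log4\ge\tfrac38L\ell-\log4-o(1).\tag{15}$$
Since $\ell$ is arbitrary, the theorem follows. $\square$

The two theorems combine as follows.

**Corollary 1.** *Let $X$ have a finite nonsingular covariance, and let $\Delta>0$. Then (E) holds if and only if, for some $L>0$,*
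$$\sup_{T\in\Delta\mathbb N}\ \sup_F\ \inf_\lambda\ \rho(F,\lambda)<\infty .$$
*Here $F$ ranges over the $L$-log-Lipschitz payoffs, and $\lambda$ ranges over the adapted parameters on the grid of step $\Delta$. The same is true if the infimum is taken over all grids.*

### 3.2. Algorithm for the adapted parameter and importance sampling

Each minimization in (8) is the problem studied in [2], for a single period and with $e^{v_j/2}$ as the payoff. This suggests the following procedure.

---

**Algorithm 1** Adapted Esscher importance sampling

**Input:** payoff $F$; step $\Delta$; number of periods $M$; radius $\Lambda$.

**Initialization:** $\hat v_M=2\log F$.

1. For $j=M,\dots,1$, draw segments under the original measure and form the SAA version of $f_j$, with $\hat v_j$ in place of $v_j$. Minimize it over $|\lambda|\le\Lambda$, and record the minimizer $\hat\lambda_j$ and the minimum $\hat v_{j-1}$ as functions of the history.
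2. Simulate new independent paths, drawing the $j$th segment from $\mu_{\hat\lambda_j}$.

**Output:** the average of $F/Z$ over the new paths.

---

Errors in the one-period problems accumulate only additively in $\log\rho$.

**Proposition 1.** *In the setting of Theorem 1, let $\hat f_j$ be $f_j$ with $\hat v_j$ in place of $v_j$. Suppose that, for all $j$ and all histories,*
$$\hat f_j(\hat\lambda_j)-\eta\le\hat v_{j-1}\le\min_{|\lambda|\le\Lambda}\hat f_j(\lambda)+\eta .$$
*Then $\rho(F,\hat\lambda)\le e^{CL+2M\eta}$.*

*Proof.* By backward induction, the left inequality gives $\mathbb E[F^2/Z]\le e^{\hat v_0+M\eta}$. The map $v_j\mapsto v_{j-1}$ is monotone and commutes with the addition of constants, so the right inequality gives $\hat v_0\le v_0+M\eta$. Finally, $e^{v_0}\le e^{CL}V^2$ by Theorem 1. $\square$

**Remark 3.** None of the problems (8) is a rare-event problem. Its integrand has a $2\Lambda$-Lipschitz logarithm, so by (3) its coefficient of variation is at most $C$. However, representing $v_j$ as a function of the history can be as expensive as computing the price. Theorem 1 describes what the Esscher class can achieve, and it does not bound this cost.

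### 3.3. Verifying the conditions

*One dimension.* Condition (E) holds if and only if, for some $c>0$ and all large $z$,
$$\nu((z,\infty))\ge2\nu((z+c,\infty))\quad\text{and}\quad\nu((-\infty,-z))\ge2\nu((-\infty,-z-c)).$$
For necessity, apply (E) to half-lines. For sufficiency, let $B$ lie far out on the positive axis, and put $z=\inf B$. Then $\nu((z-3c,\infty))\ge4\nu([z,\infty))$. So the interval $(z-3c,z)$, which is contained in $B^{(3c)}$, has measure at least $3\nu(B)$. The negative part of a set is handled in the same way.

*Standard models.* Suppose that $\nu$ has a density $k$ with $k(z-cz/|z|)\ge e^{ac}k(z)$ for all large $|z|$. Far from the origin, the map $z\mapsto z-cz/|z|$ is injective and its Jacobian tends to $1$. Hence $a(\nu)\ge a$.

The one-dimensional VG, NIG, CGMY and Kou densities are asymptotic to $C_\pm|z|^{-p}e^{-a_\pm|z|}$ as $z\to\pm\infty$. For them, $a(\nu)=\min(a_+,a_-)$. For example, Theorem 1 applies to the NIG model whenever $L_0<(\alpha-|\beta|)/20$.

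For Merton's model, $a(\nu)=\infty$. The same holds for every Lévy measure of bounded support, whether it is continuous, lattice or singular.

*Models that fail.* The measure $\nu=\sum_{k\ge1}e^{-k^4}\delta_{k^2}$ has all exponential moments. It violates (E), because the gaps between its atoms are unbounded.

For $\nu=\sum_{k\ge1}e^{-2^k}\delta_{2^k}$, repeat the proof of Theorem 2 with $B=\{2^k\}$ and $\ell=2^{k-1}$. Then $p'=p$, and the first inequality in (15) gives $\rho\ge T^{L/4-o(1)}$ along a sequence of maturities. Adding a Brownian component changes neither conclusion.

*Calls and digitals.* These payoffs vanish on some paths, but many of them are monotone. For a monotone payoff, it is enough to control the sensitivity of the price to the initial asset values. Let $\mathbf 1$ be the constant path with all coordinates equal to $1$.

**Corollary 2.** *Let $a(\nu)>20\kappa L_0$ and $T\in\Delta\mathbb N$. Let $F\ge0$ be nondecreasing in the pointwise order of paths. Suppose that $\mathbb E F(X+t\mathbf 1)\le\beta Ve^{\eta t}$ for all $t\ge0$, where $0\le\eta<L\le L_0$. Then some adapted parameter on the grid of step $\Delta$ satisfies*
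$$\rho(F,\lambda)\le e^{CL}\Big(\frac{\beta L}{L-\eta}\Big)^2 .$$

*Proof.* Put $\bar F(x)=L\int_0^\infty F(x+t\mathbf 1)e^{-Lt}dt$. Then $\bar F\ge F$ and $\mathbb E\bar F\le\beta LV/(L-\eta)$. If $\|x-y\|\le s$, monotonicity gives $\bar F(x)\le\bar F(y+s\mathbf 1)\le e^{Ls}\bar F(y)$. So $\bar F$ is finite, positive and $L$-log-Lipschitz. Apply Theorem 1 to $\bar F$, and use $\mathbb E[F^2/Z]\le\mathbb E[\bar F^2/Z]$. $\square$

Asian, basket, fixed-strike lookback, up-and-in and down-and-out calls are all nondecreasing, as are their digital versions. Nonincreasing payoffs are handled by replacing $X$ with $-X$.

## 4. Conclusion

Among Lévy processes with a finite nonsingular covariance, the expansion condition (E) identifies exactly those for which adapted Esscher transforms have uniformly bounded relative error on payoffs with a small log-Lipschitz constant. For these processes and payoffs, the restriction to the Esscher class costs only a constant factor in the second moment, whatever the maturity and however small the price. The threshold $a(\nu)/(20\kappa)$ has not been optimized. The exact growth of the relative variance when (E) fails, and the cost of computing the parameter for particular contracts, remain open.
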